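# ON FINITE CONVERGENCE OF THE LEVELLING ALGORITHM FOR THE QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

We ask when the Levelling algorithm of Assad and Xu, run in exact arithmetic, delivers the bound to which it converges. For quadratic assignment problems of order $n$ with 0, 1 costs, the bound rounded up to an integer needs $n^{n^2/2+O(n)}$ iterations in the worst case to reach its final value. We prove both the upper and the lower estimate. Without rounding, it is undecidable whether the limit is ever reached, even for symmetric Koopmans–Beckmann problems of one fixed order.

quadratic assignment problem * multiplier adjustment * worst-case analysis * undecidability

## 1. Introduction

Call a facility–location pair $e=(i,p)$ a *cell*, and regard an assignment $x$ of order $n$ as a set of $n$ cells, one in each row and column. The Quadratic Assignment Problem is

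$$\text{(QAP):}\quad \text{Min}\ z(x)=\sum_{e\in x}c_e(x),\qquad c_e(x)=b_e+\sum_{g\in x,\ g\ne e}a_{eg}. \tag{1}$$

Its optimal value is denoted by $OPT$. For a vector $u$ indexed by cells, write $u(x)=\sum_{e\in x}u_e$ and $\operatorname{sp}(u)=\max u-\min u$. Assad and Xu [2] define

$$f_e(u)=\min_{x\ni e}\{c_e(x)+u(x)\}-nu_e,\qquad PB(u)=\min_x\sum_{e\in x}f_e(u). \tag{2}$$

Each $PB(u)$ is a lower bound on $OPT$. To approach $PB^*=\max_u PB(u)$, their *Levelling algorithm* iterates

$$u^0=0,\qquad u^{t+1}=Tu^t,\qquad Tu=u+f(u)/n. \tag{3}$$

Put $f^t=f(u^t)$, $PB^t=PB(u^t)$ and $\phi^t=\operatorname{sp}(f^t)$. With tolerance $\delta$, the algorithm stops at the first $t$ with $\phi^t\le\delta$, and we take $PB^t$ as its output. When no tolerance is mentioned, (3) runs indefinitely. Arithmetic is exact throughout.

The bounds $PB^t$ are non-decreasing, and no test problem in [2] took more than 11 iterations. A convergence proof was left open there. The method has since become a standard bound for quadratic spanning trees as well [3,11], but we know of no published worst-case analysis of it.

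We determine how far monotonicity can be strengthened towards finite convergence. For integer costs, the number used in branch and bound is $\lceil PB^t\rceil$, so let

$$t^*=\min\{t:\lceil PB^t\rceil=\lceil PB^*\rceil\}.$$

Sections 2 and 3 show that the largest value of $t^*$ for 0, 1 costs and $n\ge17$ lies between $n^{n^2/2-8n}$ and $n^{n^2/2+18}$. This is $(n!)^{(1/2+o(1))n}$, although there are only $n!$ assignments. Section 4 shows that without rounding there is no computable bound on the length of the runs that terminate.

The map $T$ is value iteration for a Markov decision process [9]: in state $e$, choose $x\ni e$ and move to a random cell of $x$. The closest earlier results concern general processes of this kind [4–7,12], and we compare them with ours as we proceed.

## 2. Development of the upper bound

Choose a minimizer in (2) for each cell at $u^t$. Let $P_t$ be the stochastic matrix whose row $e$ is uniform on the minimizer chosen for $e$. We use the following relations from Proposition 1 and the proofs of Theorems 1 and 2 in [2]:

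$$n\min f(u)\le PB(u)\le PB^*\le\min\{OPT,\ n\max f(u)\}, \tag{4}$$

$$P_{t+1}f^t\le f^{t+1}\le P_tf^t,\qquad PB^t\le n\min f^{t+1}\le PB^{t+1}. \tag{5}$$

The map $T$ preserves order and commutes with the addition of constants. It is therefore nonexpansive both in $\operatorname{sp}$ and in the maximum norm $\|\cdot\|$.

We shall also use *column shifts*. Add to every $c_{(i,p)}$ a number $A_p$, and let $\bar A$ be the mean of these numbers. By induction, $u^t_{(i,p)}$ increases by $(A_p+(t-1)\bar A)/n$ for $t\ge1$. Comparisons between assignments in (2) are thus unaffected. The values $z(x)$, $f^t(x)$, $PB^t$ and $PB^*$ all increase by $n\bar A$, and $\phi^t$ is unchanged for $t\ge1$.

**Lemma 1.** *Let $n\ge4$ and let all costs $a_{eg},b_e$ lie in $[0,C]$. For every integer $H\ge1$,*

$$\phi^t\le 4nC\,\frac{\ln(4H)}{H}\qquad\textit{whenever } t\ge16n^8H.$$

The proof is in the appendix. Convergence by itself also follows from the $O(t^{-1/2})$ estimates for averaged iterations [5,7], but using those below would double the exponent.

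Call a non-empty set $Y$ of cells *closed* for $P_t$ if the rows indexed by $Y$ are supported in $Y$.

**Lemma 2.** *Let the costs be integers, and suppose that $PB^t\le k<PB^*$ for an integer $k$. If $Y$ is closed for $P_t$, then $\phi^t\ge n^{-|Y|-2}$.*

**Proof.** We may take $Y$ minimal, so that $P_t$ is irreducible on $Y$. Let $\pi$ be its stationary distribution, let $x_e$ be the minimizer chosen for $e$, and put $\lambda=\sum_e\pi_ec_e(x_e)$.

Stationarity and (2) give $\pi\cdot f(u)\le\lambda$ for all $u$, with equality at $u^t$. Stationarity also expresses $n\pi$ as a convex combination of incidence vectors of assignments. Hence $PB(u)\le n\pi\cdot f(u)$, and so $k<PB^*\le n\lambda$.

By the Markov chain tree theorem [1], $\pi_e$ is proportional to the sum, over spanning trees directed towards $e$, of the products of their transition probabilities. All positive transition probabilities equal $1/n$, and each root has at most $n^{|Y|-1}$ trees. The $\pi_e$ therefore have a common denominator of at most $n^{|Y|+1}$, which gives $n\lambda-k\ge n^{-|Y|-1}$. Finally, $\max f^t\ge\lambda$ and $\min f^t\le k/n$. □

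**Theorem 1.** *If $n\ge4$ and all costs are integers in $[0,C]$, where $C$ is a positive integer, then $t^*\le C^2n^{n^2/2+18}$.*

The factor $\frac12$ has a simple source. Once $\phi^t$ is small, Lemma 2 forces every closed set to contain more than half of the cells. Any two cells then have a common successor within $n^2/2$ steps.

**Proof of Theorem 1.** Put $k=\lceil PB^*\rceil-1$ and

$$r=\lfloor n^2/2\rfloor,\qquad H=C^2n^{r+7},\qquad t_0=16n^8H,\qquad t_1=t_0+rn^{r+3}.$$

Since $t_1\le C^2n^{r+18}$, it is enough to rule out $PB^{t_1}\le k$. Suppose that this inequality holds. We have

$$4\ln(4H)\le(2n^2+32)\ln n+8\ln C<Cn^4,$$

so Lemma 1 gives $\phi^t<n^{-r-2}$ for $t\ge t_0$. By Lemma 2, no $P_t$ with $t_0\le t\le t_1$ has a closed set of at most $r$ cells.

These matrices have positive diagonals. Multiplying a non-negative row vector by one of them preserves its support, and enlarges it if it has between $1$ and $r$ cells. Every row of a product of $r$ of them thus has more than $n^2/2$ positive entries, each at least $n^{-r}$. Any two such rows share a column in which both entries are at least $n^{-r}$. By (5),

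$$P_{t+r}\cdots P_{t+1}f^t\le f^{t+r}\le P_{t+r-1}\cdots P_tf^t.$$

It follows that $\phi^{t+r}\le(1-n^{-r})\phi^t$ for $t_0\le t\le t_1-r$. Therefore

$$\phi^{t_1}\le n^{-r-2}\exp(-n^3)<n^{-n^2-2}.$$

This contradicts Lemma 2 applied to the set of all cells. □

## 3. The lower bound construction

**Theorem 2.** *For every $n\ge17$ there is an instance of (1) with all costs in $\{0,1\}$ such that $\lceil PB^*\rceil=OPT$, but*

$$PB^t\le OPT-1\qquad\textit{for all } t\le n^{n^2/2-8n}.$$

*The same holds for an instance with $a_{eg}=a_{ge}$ and integer costs in $[0,2n]$.*

**Corollary.** *The largest value of $t^*$ is $n^{n^2/2+O(n)}$, both for 0, 1 costs and for symmetric integer costs in $[0,2n]$.*

On these instances the algorithm does eventually prove optimality, but only long after complete enumeration would have finished.

The construction divides the cells into two groups that communicate through two long "ladders". Chains that return to their start unless an unlikely step is repeated many times are a familiar cause of slow value iteration; see [6]. Here every step must be an assignment. To match Theorem 1, each rung must also use only one new cell, and almost all cells must be rungs.

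**Proof of Theorem 2.** *Step 1: the ladders.* Let $X_0=\{1,2\}$, $X_1=\{3,4\}$ and $R=\{5,\dots,n\}$. Let $\sigma_0$ be the identity and let $\sigma_1=(1\,2)(3\,4)(5\,6\cdots n)$. We identify permutations with assignments. The cells of $\sigma_0\cup\sigma_1$ are *basic*. The other $(n-4)(n-6)$ cells of $R\times R$ are *free*, and all remaining cells are *auxiliary*.

To *insert* a free cell $(i,p)$ into $\sigma_s$, put $j=\sigma_s^{-1}(p)$, choose $l\in X_s$, and replace the cells in rows $i,j,l$ by

$$(i,p),\qquad (j,\sigma_s(l)),\qquad (l,\sigma_s(i)).$$

The last two are auxiliary. Two free cells whose pairs $\{i,j\}$ are disjoint can be inserted together, using both rows of $X_s$. A given free cell rules out fewer than $4n$ others.

Let $L=\lfloor n^2/2\rfloor-7n$. Since $(n-4)(n-6)-2L>4n$, we can greedily choose distinct free cells $e_{s,j}$ ($s=0,1$; $1\le j\le L$) such that $e_{s,j}$ and $e_{s,j+1}$ can be inserted together into $\sigma_s$. These are the *rungs*. The *feet* of the ladders are $e_{0,0}=(3,3)\in\sigma_0$ and $e_{1,0}=(1,2)\in\sigma_1$. Insertion into $\sigma_s$ never removes $e_{s,0}$.

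Put

$$V_1=\sigma_1\cup(R\times X_1)\cup(X_1\times R)\cup\{e_{1,1},\dots,e_{1,L-1},e_{0,L}\},$$

and let $V_0$ be its complement. For $e\in V_s$, define an assignment $x(e)\ni e$ as follows.

- If $e=e_{s,0}$, insert $e_{s,1}$ into $\sigma_s$.
- If $e=e_{s,j}$ with $1\le j<L$, insert $e_{s,j}$ and $e_{s,j+1}$ into $\sigma_s$.
- If $e$ is any other free cell, insert $e$ into $\sigma_s$.
- If $e$ is any other basic cell, take $\sigma_s$.
- If $e$ is auxiliary, take the assignment containing $e$ that differs from $\sigma_s$ by a transposition.

In the last case $e\in X\times X'$ for two different sets among $X_0,X_1,R$, and the second new cell lies in $X'\times X$. Hence $x(e)\subseteq V_s$ in all cases, except that $x(e_{s,L-1})$ contains the one cell $e_{s,L}$ of $V_{1-s}$. The rung $e_{s,j}$ occurs only in $x(e_{s,j})$ and $x(e_{s,j-1})$.

*Step 2: the costs.* Let $\gamma_e$ be $-1$ at $e_{0,L}$, $+1$ at $e_{1,L-1}$, and $0$ elsewhere. We construct costs satisfying

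$$c_e(x(e))=\gamma_e,\qquad z(\sigma_0)=1,\qquad c_e(x)-c_e(x(e))\ge\tfrac13|x\setminus x(e)|\quad\text{for all }x\ni e. \tag{6}$$

The two equalities will be immediate. To check the inequality, take $x\ne x(e)$, write $k=|x\setminus x(e)|\ge2$, and call its left side the *increase*.

For the first instance, let $b_e=0$, and let $a_{eg}$ be $0$ if $g\in x(e)$ and $1$ otherwise. Then make three changes:

- for $e=e_{0,L}$, set $b_e=-1$;
- for $e=e_{1,L-1}$, set $a_{eg}=1$ for one $g\in x(e)\setminus\{e\}$;
- for $e=e_{0,0}$, set $a_{eg}=0$ for two of the three cells of $\sigma_0\setminus x(e)$.

For $e\ne e_{0,0}$ the increase is at least $k-1$. For $e=e_{0,0}$ it is at least $\max\{1,k-2\}$, because $\sigma_0\cup x(e)$ contains no third assignment. Thus (6) holds. Adding $1$ to every $b_e$, which is a column shift, makes all costs 0 or 1.

For the symmetric instance, give basic, auxiliary and free cells the ranks $0$, $1$ and $2$. If $g\in x(e)$ or $e\in x(g)$, let $a_{eg}$ be the larger of the two ranks. Otherwise let $a_{eg}=3$. Next lower the cost between $e_{s,0}$ and each of the two auxiliary cells of $x(e_{s,0})$ to $0$, and that between $e_{s,0}$ and $e_{s,1}$ to $-1$. In each lowered pair, either cell belongs to the assignment of the other. Finally choose $b_e$ so that $c_e(x(e))=\gamma_e$.

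Suppose that $e$ is not a foot and has rank $\rho$. Then $a_{eg}\le\rho$ on $x(e)$. Outside $x(e)$ we have $a_{eg}\ge\rho+1$, except that a preceding rung costs $\rho$. The increase is at least $k-1$.

Suppose instead that $e=e_{s,0}$. Let $j$ count the cells of $x$ outside $\sigma_s\cup x(e)$; each costs at least $1$. If $e_{s,1}\notin x$, the increase is at least $j+1$, and $k\le j+3$. If $e_{s,1}\in x$, then $j\ge1$, the increase is at least $j$, and $k\le j+1$. So (6) holds again. Here $a_{eg}\in[-1,3]$ and $b_e\in[1-2n,1]$, and adding constants brings all costs into $[0,2n]$.

From now on we use only (6). It implies that $x(e)$ is the unique minimizer in (2) whenever $\operatorname{sp}(u)<\frac13$. For such $u$,

$$f(u)=\gamma+n(P-I)u, \tag{7}$$

where row $e$ of $P$ is uniform on $x(e)$.

*Step 3: three nearly level vectors.* Let $\epsilon=1/(n-1)$. For $\kappa=0,1,2$, let $y_\kappa$ equal $0$ on $V_0$ and $\kappa\epsilon$ on $V_1$, except that

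$$\begin{aligned}y_\kappa(e_{0,j})&=(\kappa-1)\epsilon^{L+1-j}, &&1\le j\le L,\\ y_\kappa(e_{1,j})&=\kappa\epsilon+(1-\kappa\epsilon)\epsilon^{L-j}, &&1\le j<L.\end{aligned}$$

All entries lie in $[-\epsilon,3\epsilon]$, so $\operatorname{sp}(y_\kappa)\le\frac14$. Substitution in (7) shows that $f(y_\kappa)$ vanishes except at the feet, where

$$f_{e_{0,0}}(y_\kappa)=(\kappa-1)\epsilon^L,\qquad f_{e_{1,0}}(y_\kappa)=(1-\kappa\epsilon)\epsilon^{L-1}. \tag{8}$$

*Step 4: the limit is positive.* By (8), $0\le f(y_2)\le\epsilon^{L-1}$, with positive entries at both feet. Two applications of $T$ to $y_2$ keep the span below $\frac13$, so (7) gives $f(T^2y_2)=P^2f(y_2)$. Every $x(e)$ contains a basic cell, and the assignment of a basic cell contains a foot. Hence every entry of $P^2f(y_2)$ is positive. By (4) and (6), $0<PB^*\le OPT\le1$. Therefore $\lceil PB^*\rceil=OPT=1$.

*Step 5: the bounds remain non-positive.* The vector $y_0$ is supported on the rungs, $\|y_0\|\le\epsilon$, and each $x(e)$ contains at most two rungs. Thus $\|T0-Ty_0\|=\|Py_0\|\le2\epsilon^2$. By (8), $\|Ty_0-y_0\|\le\epsilon^L$. Nonexpansiveness now yields

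$$\|u^t-y_0\|\le2\epsilon^2+t\epsilon^L\le3\epsilon^2\qquad\text{for }1\le t\le(n-1)^{L-2}.$$

Fix such a $t$ and put $v=u^t-y_1$. Then

$$v(e_{0,L})\le3\epsilon^2-\epsilon\le-3\epsilon^2\le v(e_{0,0}).$$

Let $e$ maximize $v$ on $V_0$. Since $x(e)\subseteq V_0\cup\{e_{0,L}\}$, no entry of $v$ on $x(e)$ exceeds $v_e$. Using $x(e)$ in (2), and then (8), we obtain

$$f_e^t\le f_e(y_1)+v(x(e))-nv_e\le0.$$

By (5), $PB^t\le0$ for every $t<(n-1)^{L-2}$. Finally, $(1-1/n)^n\ge\frac14$ gives

$$(n-1)^{L-2}\ge2^{-n}n^{L-2}\ge n^{L-2-n/4}>n^{n^2/2-8n}.\qquad\square$$

## 4. Application to Koopmans–Beckmann problems

We now drop the rounding and turn to costs of the form $a_{(i,p)(j,q)}=F_{ij}D_{pq}$. A *flow matrix* $F$ will be symmetric, with non-negative integer entries and zero diagonal. The distance matrix $D$ will be an integer metric.

**Theorem 3.** *There are a fixed order $n$ and a fixed metric $D$ for which the following questions about a flow matrix $F$, with $b=0$, are undecidable:*

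*(a) Does the Levelling algorithm stop when $\delta=0$?*

*(b) Is $PB^t=PB^*$ for some $t$?*

*This remains true under the promise that $PB^*=OPT$.*

Consequently, no computable function of $F$ bounds the length of the runs that do stop. A positive tolerance ensures termination, but the outcome remains hard to predict.

**Theorem 4.** *There are a fixed order $n$ and a fixed metric $D$ for which the following problem is EXPTIME-complete. Given a flow matrix $F$ in binary and linear costs $b_e\in\{0,1\}$, decide whether the Levelling algorithm with $\delta=1$ outputs $OPT$.*

Three comments relate these theorems to earlier work.

(i) Balaji et al. [4] prove EXPTIME-completeness for value iteration on general Markov decision processes with a prescribed horizon. In Theorem 4 the dimension is fixed, so (1) itself is solvable in polynomial time, and the algorithm uses its own stopping rule.

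(ii) Varonka and Watanabe [12] study whether value iteration reaches its fixed point exactly, and prove decidability in several cases. In their problem the process and the starting vector are inputs. Here the start is $u^0=0$, every state has a loop of probability $1/n$, and the transitions must arise from symmetric product costs.

(iii) Lemma 3 adapts the simulation of stack machines by neural networks due to Siegelmann and Sontag [10]. The main new step is Lemma 4, which realizes such a network inside the Levelling algorithm.

In a *two-stack machine*, each non-halting state either pushes a bit on one of two stacks, or pops a stack and branches on the bit read. An empty stack reads as 0. The machine starts in a non-halting state with its input on the first stack. These machines simulate Turing machines with polynomial overhead. Write $w^+$ for the componentwise positive part of $w$.

**Lemma 3.** *For every two-stack machine there are a power of two $N\ge4$ and a matrix $W\in\{0,\pm1\}^{N\times N}$ with the following properties. The diagonal is zero, $W_{kl}W_{lk}\ge0$, and every column contains a $-1$ and an off-diagonal $0$. From an input word one can compute in polynomial time a positive integer $\Lambda$ and an integer vector $\xi\in[2\Lambda,3\Lambda]^N$ such that the sequence*

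$$w^0=\xi,\qquad 2N\,w^{t+1}=2w^t+W(w^t)^+ \tag{9}$$

*satisfies $w^{3j+1}=0$ if the machine halts within $j$ steps. If the machine never halts, every $w^t$ has a positive entry.*

The proof is in the appendix.

Let $n=2N$. Index the facilities by $(k,\alpha)$ and the locations by $(k,\mu)$, where $0\le k<N$ and $\alpha,\mu\in\{0,1\}$. Let $\oplus$ denote bitwise addition modulo 2. For distinct locations put

$$D_{k\mu,l\nu}=2N+2(k\oplus l)+\mu\nu.$$

These values lie in $[2N,4N]$, so $D$ is a metric. The cells $((k,\alpha),(k\oplus d,\mu))$ with a given $d$ form *layer* $d$. An assignment inside layer $d$ is described by bits $\beta_l$, where $(l,\beta_l)$ is the facility placed at $(l\oplus d,1)$. Let $\bar x$ be the assignment in layer 0 with all $\beta_l=0$.

**Lemma 4.** *Given $W,\Lambda,\xi$ as in Lemma 3 and an integer $J\ge0$ in binary, one can construct in polynomial time a flow matrix $F$ such that the following hold with $b=0$.*

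*(a) $PB^*=OPT=z(\bar x)$.*

*(b) If $w^t$ has a positive entry, then $f^t(\bar x)<z(\bar x)$. If $w^t=0$, then $\phi^{t+1}=0$.*

*(c) Each $f^t$ takes the same set of values on every layer. In the subproblem of a cell $e$ at $u^t$, every assignment not contained in the layer of $e$ exceeds the minimum by more than $J$.*

**Proof.** Let $\Gamma=3\Lambda$. For $k\ne l$ choose integers $\theta_{kl}$ that equal $0$ if $W_{kl}=-1$, equal $\Gamma$ if $W_{kl}=1$, and are at least $2\Gamma$ if $W_{kl}=0$. We also require

$$\sum_{k\ne l}\theta_{kl}=3(N-1)\xi_l\qquad\text{for every }l.$$

This is possible because $3\xi_l\ge2\Gamma$ and each column of $W$ has an off-diagonal zero. Put

$$h_{kl}=\theta_{kl}-\xi_l,\qquad Q_{kl}=-\Gamma\operatorname{sign}(W_{kl}+W_{lk}),\qquad G_{k\alpha,l\beta}=Q_{kl}\alpha\beta+h_{kl}\beta+h_{lk}\alpha,$$

with $G_{k\alpha,k\beta}=0$. Then $G$ is symmetric and

$$\sum_{l\ne k}h_{lk}=(n-2)\xi_k. \tag{10}$$

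Let $E=4N\max|G|$ and $\Omega=6nE+J+1$. For distinct facilities define

$$F_{k\alpha,l\beta}=\Omega\,(N-(k\oplus l))+G_{k\alpha,l\beta}\ \ge 0.$$

*Restriction to layers.* Fix $e=((k,\alpha),(k\oplus d,\mu))$. Group the other facilities $(l,\beta)$ by $k\oplus l$, and the other locations $(l',\nu)$ by $k\oplus d\oplus l'$. Both lists of groups have sizes $1,2,\dots,2$. From each group to the next, the weights $N-(k\oplus l)$ strictly decrease and the distances strictly increase.

By the rearrangement inequality, the coefficient of $\Omega$ in $c_e(x)$ is smallest exactly when the groups are matched in order, that is, when $x$ lies in layer $d$. The minimum depends only on $\mu$, so we remove it by a column shift. Assignments outside the layer then have $c_e(x)\ge\Omega-nE$. Those inside it have $|c_e(x)|\le nE$ and

$$c_e(x)=B_{k\alpha}+\mu\sum_{l\ne k}G_{k\alpha,l\beta_l}, \tag{11}$$

where $B_{k\alpha}=\sum_{l,\beta}G_{k\alpha,l\beta}(2N+2(k\oplus l))$.

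Consider the iteration in which each subproblem is restricted to its layer. By (11), it is identical in all layers. An assignment in a layer can be made to contain any given cell of that layer by changing at most two cells. One restricted step therefore gives a span of at most $2E+(2/n)\operatorname{sp}(u)$, and all iterates have span at most $4E$. Leaving the layer thus costs at least $\Omega-6nE>J$ extra. The restricted iteration is the true one, and (c) follows.

*The iteration inside a layer.* Let $U_{k\alpha}$ be the sum of $u$ over the two cells selected by $\beta_k=\alpha$, and put $w_k=\xi_k+U_{k0}-U_{k1}$. By (11), the values of $nTu$ at these two cells are

$$\begin{aligned}&B_{k\alpha}+U_{k\alpha}+\sum_{l\ne k}\big[U_{l0}+h_{lk}\alpha-(w_l-\theta_{kl}-\alpha Q_{kl})^+\big]&&(\mu=1),\\ &B_{k,1-\alpha}+U_{k\alpha}+\sum_{l\ne k}\big[U_{l0}-(w_l-\xi_l)^+\big]&&(\mu=0).\end{aligned} \tag{12}$$

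Each bracket is the minimum over $\beta_l$. Add the two lines, subtract the case $\alpha=1$ from the case $\alpha=0$, and use (10). The next value $w'$ satisfies

$$nw_k'=2w_k+\sum_{l\ne k}\big[(w_l-\theta_{kl}-Q_{kl})^+-(w_l-\theta_{kl})^+\big].$$

When $w_l\le\Gamma$, the bracket equals $W_{kl}w_l^+$. Initially $w=\xi$, and a step of (9) multiplies the norm by at most $(N+1)/(2N)<1$. Hence $w$ follows (9) and tends to zero.

By (12), $u_e^{t+1}-\frac1n\sum_lU^t_{l0}$ depends only on $e$ and $w^t$. If $w^t=0$, then $w^{t+1}=0$, so $u^{t+2}-u^{t+1}$ is constant and $\phi^{t+1}=0$. Summing (12) over the cells of $\bar x$ also gives

$$z(\bar x)-f^t(\bar x)=\sum_k\sum_{l\ne k}\big[(w^t_l-\theta_{kl})^++(w_l^t-\xi_l)^+\big]. \tag{13}$$

For each $l$ some $\theta_{kl}$ is zero, which completes (b).

The right side of (13) tends to zero, and so does $\phi^t$ by Lemma 1. Since $PB^t\ge f^t(\bar x)-n\phi^t$, part (a) follows. □

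**Proof of Theorem 3.** Fix a machine with undecidable halting problem. This fixes $W$, $n$ and $D$. For a given input, apply Lemmas 3 and 4 with $J=0$. If the machine halts, some $\phi^t$ is zero, and then $PB^t=PB^*$ by (4). Otherwise $PB^t\le f^t(\bar x)<PB^*$ for every $t$, and (4) forces $\phi^t>0$. □

**Proof of Theorem 4.** By Lemma 1, the algorithm stops after at most exponentially many iterations. The entries of $u^t$ have denominator dividing $n^t$ and magnitude at most $t$ times the largest cost. Direct simulation therefore takes exponential time.

For hardness, fix a machine for an EXPTIME-complete language. We may assume that it halts within $j$ steps on members and runs forever on non-members, where $j$ is 2 raised to a polynomial in the input length. Apply Lemma 4 with $J=3j+2$, and mark the iterates of that instance with hats. Now set $b_e=0$ on layer 0 and $b_e=1$ elsewhere. We still have $OPT=z(\bar x)$.

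For $t\le J$, induction and Lemma 4(c) give

$$u^t=\hat u^t+(t/n)b,\qquad f^t=\hat f^t+b,\qquad \phi^t=\hat\phi^t+1.$$

Indeed, the term $(t/n)b$ changes each $u(x)$ by an amount in $[0,t]$ that is constant within a layer. If the machine halts, then $\hat\phi^J=0$. The algorithm stops at the first $t$ with $\hat\phi^t=0$, and there $PB^t\ge n\min\hat f^t=OPT$.

Suppose that the machine does not halt. Monotonicity gives $u^t\ge\hat u^t$ for all $t$. On layer 0 the reverse inequality follows by induction, using the minimizers of the hatted instance. Thus $f^t=\hat f^t$ on layer 0, and $PB^t\le\hat f^t(\bar x)<OPT$ for every $t$. □

## 5. Conclusions

For the QAP with integer costs, rounding makes the Levelling algorithm finite. With 0, 1 costs the worst-case number of iterations is $n^{n^2/2+O(n)}$. Without rounding, finite convergence cannot be recognized by any algorithm, even on symmetric Koopmans–Beckmann problems with no duality gap.

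These results concern exact arithmetic and very small gaps. They are consistent with the experience reported in [2], and Lemma 1 shows that a prescribed tolerance is met in a number of iterations polynomial in $n$ and $C/\delta$. The instances of Theorem 2 have the general form (1). We do not know the worst case of $t^*$ for 0, 1 flow and distance matrices.

## Appendix

**Proof of Lemma 1.** Assume $C>0$. A transposition makes any assignment contain a given cell, and $0\le c_e\le nC$. Hence $\operatorname{sp}(Tu)\le C+(2/n)\operatorname{sp}(u)$, and so $\operatorname{sp}(u^t)\le2C$. The quantity

$$d(s,\tau)=\operatorname{sp}(u^{s+\tau}-u^s)/(4C)$$

is therefore at most 1, and it is non-increasing in $s$. It is the maximum of $\eta(s+\tau)-\eta(s)$ over the $M=n^4$ functions $\eta(t)=(u^t_e-u^t_g)/(4C)$. For each such $\eta$ and $1\le h\le\min\{s,\tau\}$, regrouping gives

$$[\eta(s+\tau)-\eta(s)]+[\eta(s-h+\tau)-\eta(s-h)]\le d(s-h,\tau+h)+d(s,\tau-h). \tag{14}$$

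We shall apply the pigeonhole principle to the maximizing functions. Arguments of this kind are used to bound the periods of nonexpansive maps; see [8].

Let $\psi(\tau)=(\tau/H)\ln(4H/\tau)$, with $\psi(0)=0$. Since $\psi''(\tau)=-1/(H\tau)$,

$$\psi(\tau+h)+\psi(\tau-h)\le2\psi(\tau)-\frac{h^2}{2H\tau}\qquad(0<h\le\tau). \tag{15}$$

Put $\rho=1/(16M^2H)$. We prove by induction on $s$ that

$$d(s,\tau)\le\psi(\tau)+1-\rho s\qquad(0\le s\le1/\rho,\ \ 0\le\tau\le2H). \tag{16}$$

This is clear if $\tau=0$, or if $\tau\ge H$, where $\psi\ge1$. It is also clear if $s\le\tau<H$, since then $\psi(\tau)\ge\tau/H\ge\rho s$. Assume therefore that $1\le\tau<H$ and $s>\tau$.

Suppose first that $\tau<M$. Every assignment in the subproblem of $e$ contains $e$. Thus $T=\frac1nI+(1-\frac1n)T'$, where $T'$ again preserves order and commutes with constants. If $\eta$ attains $d(s,\tau)$, it follows that

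$$n\,d(s,\tau)\le\eta(s-1+\tau)-\eta(s-1)+(n-1)\,d(s-1,\tau).$$

Combining this with (14) for $h=1$ gives

$$(n+1)\,d(s,\tau)\le(n-1)\,d(s-1,\tau)+d(s-1,\tau+1)+d(s-1,\tau-1).$$

The induction hypothesis and (15) yield (16), because $(n+1)\rho\le1/(2H\tau)$.

Suppose next that $\tau\ge M$. At two of the times $s-j\lfloor\tau/M\rfloor$, $0\le j\le M$, the same $\eta$ attains $d(\cdot,\tau)$. Their distance $h$ lies in $[\tau/(2M),\tau]$. By (14) and monotonicity, followed by the induction hypothesis and (15),

$$\begin{aligned}2d(s,\tau)&\le d(s-\tau,\tau+h)+d(s-\tau,\tau-h)\\&\le2\big(\psi(\tau)+1-\rho s\big)+2\rho\tau-\frac{\tau}{8M^2H}.\end{aligned}$$

The last two terms cancel, which proves (16). Taking $s=1/\rho$ and $\tau=1$ proves the lemma, since $\phi^t=4nC\,d(t,1)$. □

**Proof of Lemma 3.** Encode a stack $\omega_1\omega_2\cdots$, read from the top, by $r=\sum_i2\omega_i3^{-i}\in[0,1)$. Give each non-halting state a triple $(\chi,r_1,r_2)$. For the current state it consists of $1$ and the two stack codes, and for the other states it is zero. One machine step is carried out in three stages, each linear in the positive parts of the preceding one.

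1. Copy every triple. For a state that pops the stack $r$, also compute $3r-\chi$ and $3r-2\chi$.
2. For each transition out of each state, compute $(\lambda,\ r_1+\lambda-\chi,\ r_2+\lambda-\chi)$. Here $\lambda=\chi$ for a push. For popping a 1, $\lambda=(3r-\chi)^+-(3r-2\chi)^+$. For popping a 0, $\lambda$ is $\chi$ minus this expression. The positive part of the new triple is $(1,r_1,r_2)$ for the transition taken, and zero for all others.
3. In each of these positive parts, replace the affected stack $r$ by $(r+2\omega\lambda)/3$ when pushing $\omega$, or by $3r-2\omega\lambda$ when popping $\omega$. The new triple of a state is the sum over the transitions entering it. Transitions into a halting state are dropped.

Place the variables of all three stages in one vector and multiply the coefficients by 3. This gives an iteration $p^{t+1}=K(p^t)^+$ with an integer matrix $K$. The stages form a cycle of length three, so $K_{ij}K_{ji}=0$ for all $i,j$.

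For an input of length $\ell$ and code $r$, put $\Lambda=3^\ell$. Let $p^0$ be $\Lambda$ times the initial encoding, with the intermediate variables zero. By homogeneity, $p^{3j}=0$ if the machine halts within $j$ steps, and no $p^t$ is zero if it never halts.

We next cancel the term $2w^t$ in (9). Introduce two indices $i_+,i_-$ for each $i$, and three starting indices. Define $K'$ to have diagonal $-2$ and

$$K'_{i_\pm,\,i_\mp}=2,\qquad K'_{i_\pm,\,j_+}=\pm K_{ij}\quad(j\ne i).$$

Let $\xi$ equal $2\Lambda$ at every $i_\pm$, and $2\Lambda$, $3\Lambda$, $2\Lambda+\Lambda r$ at the starting indices. Choose the entries in the rows $i_\pm$ and the starting columns so that $(2\xi+K'\xi)_{i_\pm}=\pm p_i^0$. These can be integers independent of the input: the required correction is a fixed integer combination of $\Lambda$ and $\Lambda r$, and both are differences of starting values. All other entries are zero.

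The map $w\mapsto2w+K'w^+$ sends $\xi$ to $(p^0,-p^0,0)$. Since $p-p^++(-p)^+=0$, it sends $(p,-p,0)$ to $(Kp^+,-Kp^+,0)$. Such a vector has a positive entry unless it is zero. Moreover, no two mirror entries of $K'$ have opposite signs.

Finally, replace each index by a class of at least $\max|K'|+2$ copies, with the total number $N$ a power of two. Each copy inherits its value of $\xi$. For $i\ne j$, give each row of class $i$ exactly $|K'_{ij}|$ entries equal to $\operatorname{sign}K'_{ij}$ in the columns of class $j$. Order each class cyclically, and give each row the entry $-1$ in the next two columns of its own class. All remaining entries are zero.

The resulting matrix $W$ has the stated sign and column properties. Copies remain equal under (9), which reproduces the preceding iteration up to the factor $(2N)^{-t}$. □
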